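# The Exact Trade-Off Between Static and Dynamic Regret for Variable Forgetting Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Lamperski showed that an online Newton method with a constant forgetting factor has static regret $O(T^{1-\beta})$ and pays $O(T^{\beta})$ per unit of comparator path length. In practice the factor is often adapted to the data. We determine how much such adaptation can achieve.

A rule that stores one extra vector and one scalar lowers the price to $O(T^{\beta/2})$ at the same order of static regret. No deterministic forgetting rule, scalar or matrix valued, improves this exponent, even with unlimited memory and computation. For scalar least squares, every such rule is matched up to a constant, at all path lengths simultaneously, by one member of our family.

Tuned to a path length $V$ in dimension $n$, the best scalar forgetting factor has regret of order $n^{2/3}T^{1/3}V^{2/3}$. A directional version of our rule attains the minimax order $n^{1/3}T^{1/3}V^{2/3}$ with a single Newton recursion. Finally, if the losses are fixed in advance, one hidden random threshold removes the trade-off up to a factor $T^{o(1)}$.

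## 1 Introduction

An online learner chooses a point $\theta_t$ in a convex set $\mathcal S\subset\mathbb R^n$ and then observes a convex loss $f_t$, for $t=1,\dots,T$. Its *static regret*, and its *dynamic regret* against a sequence $z_1,\dots,z_T\in\mathcal S$, are
$$
\mathcal R_s=\sum_{t=1}^T f_t(\theta_t)-\min_{z\in\mathcal S}\sum_{t=1}^T f_t(z),\qquad
\mathcal R_d=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(z_t)\big).
$$
We write $V$ for a bound on the path length $\sum_t\|z_{t+1}-z_t\|$. When $z_t=\theta_t^*$ minimizes $f_t$, we denote the regret by $\mathcal R_d^*$ and the path length by $V^*$.

For convex losses the optimal dynamic regret is of order $\sqrt{T(1+V)}$ [2, 3]. For exp-concave and strongly convex losses, static regret is logarithmic [4], and Baby and Wang [5, 6] found the dynamic rate $T^{1/3}V^{2/3}$. Its dependence on the dimension was improved in [7, 8]. Li et al. [9] then obtained $\tilde O(n+n^{1/3}T^{1/3}V^{2/3})$, with a lower bound that matches up to logarithms. All these fast rates come from ensembles of learners. The method of [9] keeps $O(\log^2T)$ matrices, and smaller ensembles are studied in [10].

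Adaptive filtering usually relies on a single recursion that forgets old data. Yuan and Lamperski [1] proved that a constant forgetting factor $\gamma=1-T^{-\beta}$ gives $\mathcal R_d=O(T^{1-\beta}+T^\beta V)$. Tuning yields $O(\log T+\sqrt{TV})$, and they used a meta-algorithm to obtain this for unknown $V$. Later analyses of discounting also give bounds of square-root type [11, 12, 13].

Many practical methods choose the amount of forgetting from the data [14, 15, 16]. To cover all such choices, we call an algorithm a *forgetting filter* if
$$
P_t=Q_{t-1}+H_t\succ0,\qquad
\theta_{t+1}=\Pi_{\mathcal S}^{P_t}\Big(\theta_t-\tfrac1\eta P_t^{-1}\nabla_t\Big),\qquad
0\preceq Q_t\preceq P_t. \tag{1}
$$
Here $\nabla_t=\nabla f_t(\theta_t)$, the constant $\eta$ lies in $(0,1]$, and $H_t$ is a curvature matrix such as the Hessian. The rule that selects the retained matrix $Q_t$ is unrestricted. It may use the whole history, and even $f_{t+1}$.

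This class is modelled on the generalized forgetting of Lai and Bernstein [17]. It contains variable forgetting factors, directional forgetting, covariance resetting, and random-walk Kalman filters with adaptive process noise.

Baby and Wang [18] showed that linear forecasters miss the optimal rate, and that adaptive restarts attain it under stochastic noise. To our knowledge, it was unknown whether a forgetting filter can attain it on adversarial data. It was also unknown whether adapting the factor removes the trade-off of [1].

Our contributions are as follows.

1. We add an alarm to an arbitrary forgetting rule. For a constant factor, the bound of [1] improves to $O(T^{1-\beta}+T^{\beta/2}V)$. With directional forgetting and known $V$, a single filter has regret $O(n\log T+n^{1/3}T^{1/3}V^{2/3})$.
2. For strongly convex losses the alarm becomes a step size rule that uses $O(n)$ memory. With smoothness it gives $\mathcal R_s=O(T^{1-\beta})$ and $\mathcal R_d^*=O(T^{\beta/2}(1+V^*))$.
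3. We prove that both trade-offs are optimal. A deterministic forgetting filter with worst-case static regret $R$ has worst-case dynamic regret $\Omega(R+\min\{T,V\sqrt{T/R}\})$ for every $V$. In particular, no such filter can replace the meta-algorithm of [1]. For scalar factors we also find the sharp dependence on $n$.
4. We show that randomized resetting escapes this lower bound when the losses are fixed in advance.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|x\|_M^2=x^\top Mx$, and $|M|$ is the determinant. The map $\Pi_{\mathcal S}^M$ is the projection onto $\mathcal S$ in $\|\cdot\|_M$. Asymptotic notation hides $\eta$ and the regularity constants of the losses, but not $n$, $T$ or $V$.

## 2 Discounted Online Newton with an Alarm

We assume that $\mathcal S$ is compact, $\|z\|\le D$ on $\mathcal S$, all gradients are bounded by $G$, and $T\ge2$. The analysis needs two properties of $H_t$:
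$$
f_t(z)\ge f_t(\theta_t)+\nabla_t^\top(z-\theta_t)+\tfrac12\|z-\theta_t\|_{H_t}^2\quad\text{for all }z\in\mathcal S, \tag{2}
$$
$$
\nabla_t^\top P_t^{-1}\nabla_t\le\kappa\operatorname{Tr}(P_t^{-1}H_t). \tag{3}
$$
They hold in three cases.

1. **Exp-concave losses.** If $f_t$ is $\alpha$-exp-concave, take $1/\kappa=\frac12\min\{\frac1{8GD},\alpha\}$ and $H_t=\nabla_t\nabla_t^\top/\kappa$. Then (2) is Lemma 3 of [4].
2. **Least squares.** If $f_t(\theta)=\frac12\|y_t-A_t\theta\|^2$, take $H_t=A_t^\top A_t$, and let $\kappa$ bound the squared residuals on $\mathcal S$.
3. **Strongly convex losses.** If $f_t$ is $\ell$-strongly convex, take $H_t=\ell I$ and $\kappa=G^2/(n\ell)$, and keep every matrix a multiple of $I$.

Put $\nu=n\kappa$. This is of order $n$ in the first two cases and independent of $n$ in the third. Let $u\ge1$ satisfy $H_t\preceq uI$.

Fix $\eta\in(0,1)$ and a floor $p\ge0$. The floor is zero everywhere except in Theorem 2. Define
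$$
\tau=\frac{\eta(1-\eta)}6,\qquad \gamma_0=\frac{\tau^2}4,\qquad
\rho^2=\frac{\nu\log(1/\gamma_0)}{\tau\eta}+\frac{64D^2p}{\tau^2}.
$$

> **Algorithm 1: Online Newton step with an alarm**
>
> Choose $\theta_1\in\mathcal S$ and $Q_0\succ0$ with $Q_0\succeq pI$. Set $m_0=0\in\mathbb R^n$ and $J_0=0$. For $t=1,\dots,T$:
>
> 1. Play $\theta_t$. Compute $P_t$ and $\theta_{t+1}$ from (1), and put $d_t=\theta_t-\theta_{t+1}$.
> 2. Update
> $$m_t=P_t^{-1}Q_{t-1}m_{t-1}+d_t,\qquad J_t=J_{t-1}+2d_t^\top Q_{t-1}m_{t-1}+\|d_t\|_{P_t}^2.$$
> 3. Apply any *base rule* that returns $B_t\succ0$ with $pI\preceq B_t\preceq P_t$.
> 4. If $J_t<\rho^2$, set $Q_t=B_t$. Otherwise raise an *alarm*: set $Q_t=\gamma_0B_t+(1-\gamma_0)pI$, and reset $m_t$ and $J_t$ to zero.

The statistic $J_t$ grows when successive steps point the same way. The vector $m_t$ has the form of the sensitivity traces used to tune gains in [15, 19], and the test resembles cumulative-sum tests on recursive residuals [20].

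The main point of the analysis is that alarms pay for themselves. Whenever one occurs, either the comparator has moved far enough to cover the cost of relearning, or the learner has gained that much against it. No statistical assumption is needed to control false alarms.

**Theorem 1.** *Assume (2) and (3). For every base rule and all $z_1,\dots,z_T\in\mathcal S$, Algorithm 1 satisfies*
$$
\mathcal R_d\le \mathcal L+2\rho\|\theta_1-z_1\|_{Q_0}+3\rho\sum_{t=1}^{T-1}\|z_{t+1}-z_t\|_{Q_t},
$$
*where*
$$
\mathcal L=\min\left\{\frac{\kappa}{2\eta}\Big(\log\frac{|Q_T|}{|Q_0|}+\sum_{t=1}^T\log\frac{|P_t|}{|B_t|}\Big),\ \sum_{t=1}^T\nabla_t^\top d_t\right\}.
$$

The proof is in the Appendix. In [1], a unit of comparator movement costs order $D\|P_t\|$. Here it costs $3\rho\|Q_t\|^{1/2}$ at most, and only the base forgetting is charged.

**Corollary 1.** *Let $Q_0=I$ and $B_t=\gamma P_t$ with $\gamma\in[\frac12,1)$. Then*
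$$
\mathcal R_d\le\frac{\nu}{2\eta}\Big(T\log\frac1\gamma+\log\frac u{1-\gamma}\Big)+4\rho D+3\rho V\sqrt{\frac u{1-\gamma}}.
$$

*Proof.* By induction, $Q_t\preceq\frac u{1-\gamma}I$. Also $\log(|P_t|/|B_t|)=n\log(1/\gamma)$. Substitute both into Theorem 1. ∎

In fixed dimension, $\gamma=1-T^{-\beta}$ gives $O(T^{1-\beta}+T^{\beta/2}V)$. In Cases 1 and 2, for any $R$ with $n\log T\le R\le T$, the choice $1-\gamma=R/(2nT)$ gives
$$
\mathcal R_d=O\big(R+nV\sqrt{T/R}\big)\quad\text{for all }V. \tag{4}
$$
Tuning $R$ yields $O(n\log T+n^{2/3}T^{1/3}V^{2/3})$.

A scalar factor discounts all directions equally. The next base rule forgets mainly in the directions where much information has accumulated.

**Corollary 2.** *Let $Q_0=I$, $h\ge4u$, and $B_t=P_t-2h^{-2}Q_{t-1}H_tQ_{t-1}$. Then*
$$
\mathcal R_d\le\frac\kappa{2\eta}\Big(n\log h+\frac4h\sum_{t=1}^T\operatorname{Tr}H_t\Big)+4\rho D+3\rho\sqrt h\,V.
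$$
*For exp-concave losses and known $V$, a suitable $h$ gives $\mathcal R_d=O(n\log T+n^{1/3}T^{1/3}V^{2/3})$.*

*Proof.* Suppose that $Q=Q_{t-1}\preceq hI$. Put $M=I-Q/h$ and $F=2h^{-2}QH_tQ$. Since $Q/h+M=I$,
$$
H_t\preceq F+2MH_tM\preceq F+2uM.
$$
Thus $B_t\preceq Q+2uM\preceq hI$, and by induction $Q_t\preceq hI$ for all $t$.

Moreover, $F\preceq(2u/h)Q\preceq P_t/2$. Hence $B_t\succ0$, and
$$
\log\frac{|P_t|}{|B_t|}\le2\operatorname{Tr}(P_t^{-1}F)\le2\operatorname{Tr}(Q^{-1}F)\le\frac4h\operatorname{Tr}H_t.
$$
Theorem 1 gives the first claim.

In Case 1 the bound is $O(n\log h+T/h+\sqrt{nh}\,V)$. Take $h=(T/(\sqrt nV))^{2/3}$, clipped to $[4u,4uT]$. If the lower clip is active, the claim already follows from $\mathcal R_d\le2GDT$. ∎

The term $n^{1/3}T^{1/3}V^{2/3}$ is optimal among all algorithms when $T\gtrsim n^2$ and $V\le T/n^2$ [9, Theorem 5.1]. Capping the information matrix, and measuring movement through the square root of a potential, are ideas that also appear in [9].

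In Case 1, each round uses two rank-one updates. It therefore costs $O(n^2)$ operations and one projection.

If $V$ is unknown, the meta-algorithm of [1] can combine the $O(\log T)$ copies with $h=4u\cdot2^i$, at an additional regret of $O(\log\log T)$. Section 4 shows that no single deterministic filter can do the same.

## 3 From the Alarm to a Step Size Rule

In Case 3, Algorithm 1 is projected gradient descent with step size $1/W_t$, where $\eta P_t=W_tI$. Its state is two vectors and two scalars. Tuning Corollary 1 gives the dimension-free bound $O(\log T+T^{1/3}V^{2/3})$.

For smooth losses, [1] also obtained $\mathcal R_d^*=O(T^\beta(1+V^*))$, with no additive $T^{1-\beta}$ term. The alarm halves this exponent too.

**Theorem 2.** *Let each $f_t$ be $\ell$-strongly convex and $u$-smooth. Take*
$$
p=2u/\eta,\qquad Q_0=pI,\qquad B_t=\gamma P_t+(1-\gamma)pI,
$$
*where $\gamma=1-T^{-\beta}\ge\frac12$ and $\beta\in(0,1)$ is fixed. Then*
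$$
\mathcal R_s=O(T^{1-\beta}),\qquad \mathcal R_d^*=O\big(T^{\beta/2}(1+V^*)\big).
$$

*Proof.* By induction, $2u\le W_t\le2u+\ell T^\beta$. The static bound follows from the first expression for $\mathcal L$, because $B_t\succeq\gamma P_t$.

For the dynamic bound, put $x_t=\|\theta_t-\theta_t^*\|$ and $x_t'=\|\theta_{t+1}-\theta_t^*\|$. Smoothness and the one-step inequality (7) of the Appendix give
$$
0\le f_t(\theta_{t+1})-f_t(\theta_t^*)\le\frac{W_t}2(x_t^2-x_t'^2)-\frac\ell2x_t^2-\frac{W_t-u}2\|d_t\|^2.
$$
Since $W_t\ge2u$,
$$
2x_t(x_t-x_t')\ge x_t^2-x_t'^2\ge\frac{\ell}{W_t}x_t^2+\frac12\|d_t\|^2\ge\sqrt{\frac{2\ell}{W_t}}\;x_t\|d_t\|.
$$
Therefore $\|d_t\|\le\sqrt{2W_t/\ell}\,(x_t-x_t')$. If $x_t=0$, both sides vanish.

The triangle inequality gives $x_{t+1}\le x_t'+\|\theta_{t+1}^*-\theta_t^*\|$, so $\sum_t(x_t-x_t')\le2D+V^*$. Hence
$$
\sum_t\nabla_t^\top d_t\le G\sum_t\|d_t\|=O\big(T^{\beta/2}(1+V^*)\big).
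$$
Apply Theorem 1 with $z_t=\theta_t^*$ and the second expression for $\mathcal L$. ∎

## 4 Lower Bounds

In this section the losses are squared errors, and $H_t$ is either the Hessian or $\nabla_t\nabla_t^\top$. These are the two variants of [1].

For a deterministic filter and a horizon $T$, let $\operatorname{Reg}(V)$ be the supremum of $\mathcal R_d$ over all loss sequences and all comparators of path length at most $V$. Thus $\operatorname{Reg}(0)$ is the worst-case static regret.

### 4.1 Arbitrary forgetting rules

Consider the *scalar problem*
$$
\mathcal S=[-1,1],\qquad f_t(\theta)=\tfrac12(\theta-y_t)^2,\qquad |y_t|\le1.
$$
With $W_t=\eta P_t$, every forgetting filter satisfies
$$
\theta_{t+1}=\Pi_{[-1,1]}\Big(\theta_t+\frac{y_t-\theta_t}{W_t}\Big),\qquad 0<W_{t+1}\le W_t+4. \tag{5}
$$
We use no other property of the filter. The step size may increase abruptly, but it can decrease only gradually. The same recursion arises in any dimension when $\mathcal S$ is a segment.

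Our adversary is a relay with hysteresis, a device familiar from controller tuning [21]. Fix $b\in(0,\frac1{20}]$. Choose $\theta^\circ\in\{-b,b\}$ and a sign $\sigma_1$ such that $\sigma_1(\theta_1-\theta^\circ)\le-b$. Set
$$
y_t=\theta^\circ+\frac{\sigma_t}2,\qquad
\sigma_{t+1}=\begin{cases}-\sigma_t&\text{if }\sigma_t(\theta_{t+1}-\theta^\circ)\ge b/10,\\ \sigma_t&\text{otherwise.}\end{cases}
$$
The target changes sides as soon as the learner has moved slightly toward it. Each change contributes $1$ to $V^*$.

**Lemma 1.** *Let $\mu_t=\min\{1/W_t,b\}$. Against the relay, every trajectory of (5) satisfies*
$$
\mathcal R_d^*\ge\frac T{10},\qquad \sum_t\mu_t\ge\frac{bV^*}{10},\qquad
\sum_t\big(f_t(\theta_t)-f_t(\theta^\circ)\big)\ge\frac1{40}\sum_t\mu_t-3b^2T-b.
$$

The proof is in the Appendix. The learner's dynamic regret is always linear. It can make the path long only by taking large steps, and these cost static regret.

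**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Every deterministic forgetting filter for the scalar problem, with $R=\operatorname{Reg}(0)$, satisfies*
$$
\operatorname{Reg}(V)\ge c\Big(R+\min\big\{T,\ V\sqrt{T/R}\big\}\Big)\quad\text{for all }V\ge0.
$$
*Moreover, on some loss sequence, $\mathcal R_d^*\ge c\sqrt{T/R}\,(1+V^*)$.*

*Proof.* A constant label at distance at least $1$ from $\theta_1$ shows that $R\ge\frac12$. Also $R\le2T$. Run the relay with $b=\frac1{30}\sqrt{R/T}$. Then $b\le\frac1{20}$ and $3b^2T+b\le R$. Lemma 1 gives $bV^*/400\le2R$, so
$$
V^*\le C\sqrt{RT},\qquad C=24000.
$$
Together with $\mathcal R_d^*\ge T/10$, this proves the second claim.

For the first, put $s=\min\{1,V/(C\sqrt{RT})\}$ and $z_t=(1-s)\theta^\circ+sy_t$. This comparator has path length at most $V$. By Lemma 1, the regret against $\theta^\circ$ is at least $-R$. Convexity of the losses therefore gives $\operatorname{Reg}(V)\ge sT/10-R$. Since also $\operatorname{Reg}(V)\ge R$, we obtain $3\operatorname{Reg}(V)\ge R+sT/10$. ∎

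The upper and lower bounds agree along the whole curve $V\mapsto\operatorname{Reg}(V)$.

**Corollary 3.** *For every deterministic forgetting filter for the scalar problem, there is a $\gamma$ such that the algorithm of Corollary 1, with $\eta=\frac12$, has dynamic regret at most $C'\operatorname{Reg}(V)$ for all $V\ge0$. The constant $C'$ is absolute.*

*Proof.* Every algorithm for this problem has worst-case static regret $R=\Omega(\log T)$ [22]. Take $1-\gamma=R/(4T)$. Corollary 1 and the trivial bound $2T$ give regret $O(R+\min\{T,V\sqrt{T/R}\})$. Now apply Theorem 3. ∎

For example, a deterministic filter with logarithmic static regret suffers *linear* dynamic regret at $V=\sqrt{T\log T}$. It therefore cannot guarantee even $O(\log T+\sqrt{TV})$ for all $V$.

More generally, compare $V=0$ with $V=\sqrt{RT}$. At one of these two values, every deterministic filter exceeds the rate $\log T+T^{1/3}V^{2/3}$ by a factor $\Omega((T/\log T)^{1/4})$.

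### 4.2 Scalar forgetting factors in dimension $n$

Let $n\ge2$, let $T$ be even, and take
$$
\mathcal S=[-1,1]\times[-n^{-1/2},n^{-1/2}]^{n-1},\qquad f_t(\theta)=\tfrac12(e_{i_t}^\top\theta-y_t)^2,\qquad |y_t|\le1,
$$
where $e_i$ is a coordinate vector. The diameter, gradient bound and exp-concavity parameter are bounded independently of $n$.

**Theorem 4.** *Consider a deterministic filter with $Q_0=\epsilon I$, $0<\epsilon\le1$, and $Q_t=\gamma_tP_t$, where $\gamma_t\in(0,1]$ is chosen by any rule. Suppose that $\operatorname{Reg}(0)\le R$ and $n\le R\le T/n^3$. Then, for an absolute constant $c>0$,*
$$
\operatorname{Reg}(V)\ge c\min\big\{T,\ nV\sqrt{T/R}\big\}-R\quad\text{for all }V\ge0.
$$

The proof is in the Appendix. It shows that the factor $n$ in (4) is necessary.

Now let $R$ be a small constant multiple of $n^{2/3}T^{1/3}V^{2/3}$, and suppose it lies in $[n,T/n^3]$. Either $\operatorname{Reg}(0)>R$ or Theorem 4 applies. In both cases $\operatorname{Reg}(V)=\Omega(n^{2/3}T^{1/3}V^{2/3})$. Even when $V$ is known, scalar forgetting thus loses a factor of order $n^{1/3}$ against Corollary 2.

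## 5 Randomized Forgetting

Lemma 1 holds on every trajectory, and the relay observes only the estimates. Randomization therefore does not remove the trade-off when the data can react to the learner. It does help when the losses are fixed in advance.

Consider a filter with $Q_0=I$ that either keeps everything, $Q_t=P_t$, or resets, $Q_t=I$. Let $\Lambda$ bound the sum of $2GD$ and its static regret between consecutive resets. The standard analysis [4] allows $\Lambda=O(\nu\log T)$.

**Theorem 5.** *There is a resetting rule, whose only randomness is one integer drawn at the start, with the following guarantee. For every fixed loss sequence and every comparator that changes at most $k$ times,*
$$
\mathbb E\,\mathcal R_d\le9\Lambda+8\Lambda\,4^{\sqrt{\log_2T}}\,k.
$$
*For the scalar problem, the same rule gives $\mathbb E\,\mathcal R_d=O(\log T+T^{1/3+o(1)}V^{2/3})$ for all $V$.*

*Proof.* For an interval $\mathcal I$, let $\Psi_K(\mathcal I)$ be the least total loss of a comparator on $\mathcal I$ when each change costs an extra $K$. Thus $\Psi_\infty(\mathcal I)$ is the loss of the best fixed point. Write $\Psi_K$ when $\mathcal I$ is the whole horizon.

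*Rule $K$* resets as soon as the current segment $\mathcal I$ satisfies $\Psi_K(\mathcal I)<\Psi_\infty(\mathcal I)$. Suppose it produces $N+1$ segments.

On each segment, the two quantities agree before its last round. Hence $\Psi_\infty(\mathcal I)\le\Psi_K(\mathcal I)+2GD$. Restricting an optimal comparator to the segments gives $\sum_{\mathcal I}\Psi_K(\mathcal I)\le\Psi_K$. The loss of Rule $K$ is therefore at most $\Psi_K+\Lambda(N+1)$.

To bound $N$, concatenate minimizers of the $\Psi_K(\mathcal I)$. They make $s\ge N$ changes inside the segments, and at most $s+N\le2s$ changes in total. Thus
$$
\Psi_{K/4}\le\Psi_K-Ks+\tfrac K4\cdot2s\le\Psi_K-\tfrac K2N.
$$
Put $K_j=2\Lambda4^j$ and $\Delta_j=\Psi_{K_j}-\Psi_{K_{j-1}}\ge0$. We have shown that
$$
\text{loss of Rule }K_j\ \le\ \Psi_{K_j}+\Lambda+4^{-j}\Delta_j. \tag{6}
$$

Let $M=\lceil\sqrt{\log_2T}\rceil$. Draw $j\in\{1,\dots,M\}$ with probability $\pi_j\propto2^{j(j+1)}$ and run Rule $K_j$. Since $\Psi_{K_j}=\Psi_{K_M}-\sum_{i=j+1}^M\Delta_i$, the expected loss is at most
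$$
\Psi_{K_M}+\Lambda+\sum_{j=1}^M\Delta_j\Big(4^{-j}\pi_j-\sum_{i<j}\pi_i\Big).
$$
The terms with $j\ge2$ are nonpositive, because $4^{-j}\pi_j=\pi_{j-1}$. The term with $j=1$ is at most $8\Lambda$, because $\Delta_1\le8\Lambda T$ and $\pi_1\le4/T$. Finally, $K_M\le8\Lambda4^{\sqrt{\log_2T}}$. This proves the first claim.

For the second we use unbiased rounding, in the spirit of [8]. Let $q\ge1$ be an integer, let $U$ be uniform on $[0,1)$, and put $\hat z_t=\lfloor qz_t+U\rfloor/q\in[-1,1]$. In expectation, this adds at most $T/(8q^2)$ to the comparator's loss and makes at most $qV$ changes. For $V>0$, choose $q=\lceil(T/(K_MV))^{1/3}\rceil$, and use $K_M=T^{o(1)}$ and $V\le2T$. ∎

## 6 Conclusion

Adapting the forgetting factor reduces the price of tracking from $T^\beta$ to $T^{\beta/2}$ at static regret $T^{1-\beta}$. This is enough for a single tuned recursion to be minimax optimal in $T$ and $V$, and also in $n$ if it forgets directionally. The remaining trade-off holds for every deterministic forgetting filter.

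Three points remain open.

- For matrix forgetting at static regret $R$, our bounds on the coefficient of $V$ are $\sqrt{T/R}$ from below and $\sqrt{nT/R}$ from above.
- Theorem 1 allows every $\eta<1$, but not the classical value $\eta=1$. The lower bounds cover both.
- The randomized rule solves an offline problem in each round, and we do not know whether its $T^{o(1)}$ factor is necessary.

## Appendix

### Proof of Theorem 1

**One round.** The point $\theta_{t+1}$ minimizes $\nabla_t^\top\theta+\frac\eta2\|\theta-\theta_t\|_{P_t}^2$ over $\mathcal S$. Hence, for $z\in\mathcal S$,
$$
\nabla_t^\top(\theta_{t+1}-z)\le\eta\,d_t^\top P_t(\theta_{t+1}-z).
$$
Put $s_t=\nabla_t^\top d_t-\frac\eta2\|d_t\|_{P_t}^2$. Combining this inequality with (2) gives
$$
f_t(\theta_t)-f_t(z)\le s_t+\frac\eta2\Big(\|\theta_t-z\|_{P_t}^2-\|\theta_{t+1}-z\|_{P_t}^2\Big)-\frac12\|\theta_t-z\|_{H_t}^2. \tag{7}
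$$
The projection is nonexpansive, so (3) implies $\|d_t\|_{P_t}\le\sqrt\nu/\eta\le\rho$.

**The alarm statistic.** The alarms divide time into epochs. Fix an epoch with rounds $i,\dots,j$. Then $m_{i-1}=0$ and $J_{i-1}=0$. By $m_j$ and $J_j$ we mean the values before any reset.

Define $\bar\theta_t=\theta_t+m_{t-1}$. The recursion for $m_t$ becomes
$$
\bar\theta_{t+1}=P_t^{-1}(Q_{t-1}\bar\theta_t+H_t\theta_t).
$$
Completing the square yields a number $\delta_t\ge0$ such that, for every $z\in\mathbb R^n$,
$$
\|\bar\theta_t-z\|_{Q_{t-1}}^2+\|\theta_t-z\|_{H_t}^2=\|\bar\theta_{t+1}-z\|_{P_t}^2+\delta_t. \tag{8}
$$
At $z=\theta_t$, this reads $\|m_{t-1}\|_{Q_{t-1}}^2=\|m_t-d_t\|_{P_t}^2+\delta_t$. The recursion for $J_t$ can be written as
$$
J_t-J_{t-1}=\|m_t\|_{P_t}^2-\|m_t-d_t\|_{P_t}^2.
$$
Set $F_t=P_t-Q_t\succeq0$ for $i\le t<j$, and set $F_j=P_j$. Summing gives
$$
J_t=\sum_{r=i}^t\delta_r+\sum_{r=i}^{t-1}\|m_r\|_{F_r}^2+\|m_t\|_{P_t}^2. \tag{9}
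$$
In particular, $J_t=Y+\|m_t\|_{P_t}^2$ and $J_{t-1}=Y+\|m_t-d_t\|_{P_t}^2$ with the same $Y\ge0$. Therefore $\sqrt{J_t}\le\sqrt{J_{t-1}}+\|d_t\|_{P_t}$. No alarm occurs before round $j$, so
$$
\sqrt{J_j}\le2\rho,\qquad \|m_t\|_{Q_t}\le\rho\quad(i\le t<j). \tag{10}
$$

**Three inequalities on an epoch.** Define nonnegative numbers $A,e,E,w,v$ by
$$
A^2=\sum_{t=i}^j\big(\delta_t+\|\bar\theta_{t+1}-z_t\|_{F_t}^2\big),\qquad
e^2=\sum_{t=i}^j\|\theta_{t+1}-z_t\|_{F_t}^2,
$$
$$
E^2=\sum_{t=i}^j\|\theta_t-z_t\|_{H_t}^2,\qquad
w=\|\theta_i-z_i\|_{Q_{i-1}},\qquad
v=\sum_{t=i}^{j-1}\|z_{t+1}-z_t\|_{Q_t}.
$$

First, $A$ and $e$ are the Euclidean norms of the stacked vectors
$$
\big(\sqrt{\delta_t},\,F_t^{1/2}(\bar\theta_{t+1}-z_t)\big)_t\quad\text{and}\quad\big(0,\,F_t^{1/2}(\theta_{t+1}-z_t)\big)_t.
$$
By (9), their difference has norm $\sqrt{J_j}$. Hence
$$
|A-e|\le\sqrt{J_j}\le A+e. \tag{11}
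$$

Second, we claim that
$$
A\le E+w+v. \tag{12}
$$
Let $A_t,E_t,v_t$ be the values that $A,E,v$ would have if the epoch ended at round $t$. By (8), $A_i^2=w^2+E_i^2$. For $t>i$, (8) gives
$$
A_t^2=\big(A_{t-1}^2-\|\bar\theta_t-z_{t-1}\|_{Q_{t-1}}^2\big)+\|\bar\theta_t-z_t\|_{Q_{t-1}}^2+\|\theta_t-z_t\|_{H_t}^2.
$$
The term in parentheses is nonnegative, so the triangle inequality yields
$$
A_t^2\le\big(A_{t-1}+\|z_t-z_{t-1}\|_{Q_{t-1}}\big)^2+\|\theta_t-z_t\|_{H_t}^2.
$$
For $x,y\ge0$ we have $\sqrt{(x+y)^2+a^2}\le x+\sqrt{y^2+a^2}$. Induction now gives $A_t\le w+v_t+E_t$, which proves (12).

Third, we claim that
$$
\sum_{t=i}^j\Big(\|\theta_t-z_t\|_{P_t}^2-\|\theta_{t+1}-z_t\|_{P_t}^2\Big)\le A^2-e^2+2\rho v. \tag{13}
$$
Write $L_t(z;M)=\|\bar\theta_t-z\|_M^2-\|\theta_t-z\|_M^2$. This function is linear in $M$ and affine in $z$, with gradient $-2Mm_{t-1}$. Also $L_i=0$. By (8), the summand in (13) equals
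$$
\delta_t+L_{t+1}(z_t;P_t)-L_t(z_t;Q_{t-1}).
$$
The sum is therefore
$$
A^2-e^2+2\sum_{t=i}^{j-1}m_t^\top Q_t(z_{t+1}-z_t),
$$
and (10) proves (13).

**The regret of an epoch.** Let $k=\min\{A,2\rho\}$. By (12),
$$
\tfrac12E^2\ge kE-\tfrac12k^2\ge kA-\tfrac12k^2-2\rho(w+v).
$$
By (7) and (13), the regret of the epoch is at most $\sum_ts_t+2\rho w+3\rho v+X$, where
$$
X=\tfrac\eta2(A^2-e^2)-kA+\tfrac12k^2.
$$

If $A\le2\rho$, the Cauchy–Schwarz inequality gives
$$
X=-\tfrac12\big((1-\eta)A^2+\eta e^2\big)\le-3\tau(A+e)^2.
$$
If $A>2\rho$, then (10) and (11) give $A-2\rho\le e\le2A$. Hence
$$
X\le-(1-\eta)(2\rho A-2\rho^2)\le-(1-\eta)\rho A\le-2\tau\rho(A+e).
$$
Thus $X\le0$ in every epoch. If the epoch ends in an alarm, then $A+e\ge\rho$ by (11), and both cases give
$$
X\le-2\tau\rho(A+e)\le-\tau\rho e-\tau\rho^2. \tag{14}
$$

**Summing over epochs.** After an alarm, $Q_j\preceq\gamma_0P_j+pI$. Also $e\ge\|\theta_{j+1}-z_j\|_{P_j}$. The quantity $w'$ of the next epoch therefore satisfies
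$$
w'\le\sqrt{\gamma_0}\,e+2D\sqrt p+\|z_{j+1}-z_j\|_{Q_j}.
$$
By the choice of $\gamma_0$ and $\rho$,
$$
2\rho w'\le\tau\rho e+\tfrac12\tau\rho^2+2\rho\|z_{j+1}-z_j\|_{Q_j}.
$$
The terms in $e$ cancel against (14). With $N$ alarms in total, we obtain
$$
\mathcal R_d\le\sum_ts_t-\tfrac12\tau\rho^2N+2\rho\|\theta_1-z_1\|_{Q_0}+3\rho\sum_{t<T}\|z_{t+1}-z_t\|_{Q_t}.
$$

Since $s_t\le\nabla_t^\top d_t$, this proves the bound with the second expression for $\mathcal L$. For the first, use (3) and apply $1-x\le-\log x$ to the eigenvalues of $P_t^{-1}Q_{t-1}$:
$$
s_t\le\frac1{2\eta}\nabla_t^\top P_t^{-1}\nabla_t\le\frac\kappa{2\eta}\log\frac{|P_t|}{|Q_{t-1}|}.
$$
At an alarm $Q_t\succeq\gamma_0B_t$, and otherwise $Q_t=B_t$. Telescoping gives
$$
\sum_ts_t\le\frac\kappa{2\eta}\Big(\log\frac{|Q_T|}{|Q_0|}+\sum_t\log\frac{|P_t|}{|B_t|}\Big)+\frac{\nu N}{2\eta}\log\frac1{\gamma_0}.
$$
The last term is at most $\frac12\tau\rho^2N$, which completes the proof. ∎

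### Proof of Lemma 1

Put $x_t=\sigma_t(\theta_t-\theta^\circ)$ and $x_t'=\sigma_t(\theta_{t+1}-\theta^\circ)$. By construction, $-1-b\le x_t<b/10$ and $|x_{t+1}|=|x_t'|$. The update (5) reads
$$
x_t'=\min\Big\{x_t+\frac{1/2-x_t}{W_t},\ 1-\sigma_t\theta^\circ\Big\}>x_t.
$$

Each loss equals $\frac12(\frac12-x_t)^2\ge\frac1{10}$, while $f_t(y_t)=0$. This is the first claim.

Consider a run of equal signs that ends in a change. During the run, the position clipped to $[-b/10,b/10]$ crosses that whole interval. In one round it advances by at most $\min\{b/5,2/W_t\}\le2\mu_t$. The run therefore contributes at least $b/10$ to $\sum_t\mu_t$. This is the second claim.

For the third, define
$$
r_t=f_t(\theta_t)-f_t(\theta^\circ)=\tfrac12(x_t^2-x_t),\qquad \phi(x)=\tfrac12(b^2-x^2)_+,
$$
$$
g_t=r_t-W_t\big(\phi(x_t')-\phi(x_t)\big).
$$
Since $\phi(x_1)=0$ and $\phi(x_{t+1})=\phi(x_t')$, summation by parts and (5) give
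$$
\sum_t(r_t-g_t)=W_T\phi(x_T')-\sum_{t=2}^T(W_t-W_{t-1})\phi(x_t)\ge-2b^2T. \tag{15}
$$
We bound $g_t$ in three cases.

*(a) $|x_t'|<b$.* Then $W_t>1$, since otherwise $x_t'\ge\frac12$. The projection is inactive, and expanding the squares gives
$$
g_t=\frac{(1/2-x_t)^2}{2W_t}-\frac{x_t^2}2+\frac{W_t}2(x_t^2-b^2)_+\ge\frac{\mu_t}{10}-\frac{b^2}2.
$$

*(b) $|x_t'|\ge b$ and $x_t\le-b$.* Then $g_t=r_t\ge b/2$, so the bound in (a) holds again.

*(c) $|x_t'|\ge b$ and $x_t>-b$.* Then $x_t'\ge b$ and $g_t\ge r_t\ge-b/20$. The step has length at least $0.9b$, so
$$
W_t\le\frac{1/2+b}{0.9b}\le\frac{0.62}b.
$$
If $t<T$, then (5) gives $W_{t+1}\le1/b$, and so $\mu_t=\mu_{t+1}=b$. The sign changes and $x_{t+1}\le-b$, so round $t+1$ is of type (a) or (b). Consequently,
$$
g_t+g_{t+1}\ge\frac b{20}-\frac{b^2}2=\frac{\mu_t+\mu_{t+1}}{40}-\frac{b^2}2.
$$

The pairs formed in (c) are disjoint. Allowing for one unpaired round of type (c) at time $T$, we obtain
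$$
\sum_tg_t\ge\frac1{40}\sum_t\mu_t-\frac{b^2T}2-b.
$$
Adding (15) proves the third claim. ∎

### Proof of Theorem 4

Let $b=\frac1{30}\sqrt{R/T}$, so that $b\le\min\{\frac1{20},n^{-3/2}\}$.

In odd rounds, run the relay on the first coordinate. In even rounds, visit the coordinates $2,\dots,n$ cyclically. Use the label $-\frac12$ if the visited coordinate of $\theta_t$ is nonnegative, and $\frac12$ otherwise.

For both choices of $H_t$, its only nonzero entry is diagonal and lies in $[\frac15,3]$. All matrices are diagonal, so the projection acts coordinatewise. Along the odd rounds, the first coordinate satisfies (5) with $W_t=\eta(P_t)_{11}$. Lemma 1 therefore applies to these $T/2$ rounds.

Consider an even round $t$ that visits coordinate $j$. Each earlier visit to $j$ is followed by $n-1$ odd rounds before the next visit. The discount weight of each of those rounds in $P_{t-1}$ is at least the weight of that earlier visit in $P_t$. Hence
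$$
(P_t)_{jj}\le1+3+\frac{15}{n-1}(P_{t-1})_{11},\qquad\text{so}\qquad \eta(P_t)_{jj}\le4+\frac{30W_{t-1}}n.
$$

The gradient has size at least $\frac12$. The unprojected step thus has length at least $\frac1{68}\min\{1,n/W_{t-1}\}$. It points toward an endpoint at distance at least $n^{-1/2}$. Since $nb\le n^{-1/2}$, coordinate $j$ moves by at least $n\mu_{t-1}/68$.

In this round, the regret against the coordinate value $0$ is at least $|\theta_{t,j}|/2$. The total movement of coordinate $j$ is at most $2\sum|\theta_{t,j}|+n^{-1/2}$, where the sum runs over its visits. The even rounds therefore contribute regret that is nonnegative and at least
$$
\frac n{272}\sum_{t\text{ odd}}\mu_t-\frac{\sqrt n}4.
$$

Let $N$ be the number of sign changes of the relay. Comparing with the fixed point $\theta^\circ e_1$ and using Lemma 1,
$$
R\ge\frac{nbN}{2720}-\frac{\sqrt n}4-3b^2T-b\ge\frac{nbN}{2720}-R.
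$$
Thus $N\le C\sqrt{RT}/n$ for an absolute constant $C$.

Now take the comparator whose first coordinate is the latest relay label and whose other coordinates are zero. Its path length is $N$, and the regret against it is at least $T/20$. The regret against $\theta^\circ e_1$ is at least $-R$.

Mix these two comparators, giving weight $s=\min\{1,nV/(C\sqrt{RT})\}$ to the moving one. The mixture has path length at most $V$. By convexity, the regret against it is at least $sT/20-R$, which proves the theorem. ∎
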